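\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\title{Verifying Sequential Consistency of Deadlock-Free\\ Block Protocols without a Witness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ev}[1]{\langle #1 \rangle}
\newcommand{\inp}{\mathit{in}}
\newcommand{\lgof}{\mathit{log}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof}:}{\hfill$\blacksquare$\par\medskip}
\newenvironment{example}{\par\medskip{\bf Example}.}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
A trace of a shared-memory system is sequentially consistent if the
events of its processors can be interleaved so that each read returns
the value most recently written. Whether all traces of a finite-state
system have this property is undecidable. Model checking methods
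therefore rely on a witness, such as an order on the writes, that is
assumed or supplied by the designer. When such a method fails, the fault
may lie with the protocol or with the witness.

Cache-coherence protocols move blocks of several words. We call a
finite-state protocol a \emph{block protocol} if it only copies and
overlays blocks, and if its control ignores both the data and the
position of the accessed word in its block. We prove that a deadlock-free
block protocol with $n$ processors is sequentially consistent for all
block sizes and all data values iff it is so for blocks of $n+2$ words
and two data values. Deciding this is PSPACE-complete, and nothing is
assumed about the order of writes. The result follows from a completeness
theorem for litmus tests. Suppose a causal and data independent system
has infinitely many locations, accepts every request, and is closed under
erasing reads and unread writes. If it violates sequential consistency,
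then it does so in a trace of at most $6n+1$ events. With larger linear
bounds, both results extend to reads, writes and fences under total and
partial store ordering.
\end{abstract}

\section{Introduction}

A shared-memory multiprocessor keeps many copies of a memory location in
its caches, buffers and messages. The task of a cache-coherence protocol
is to hide these copies from the programmer. The classical specification
of this task is sequential consistency \cite{Lam79}: the results of the
reads must be explained by some interleaving of the processors on a
single memory. One would like an algorithm that takes a protocol and
reports whether it meets this specification. Alur, McMillan and Peled
\cite{AMP96} showed that there is none for arbitrary finite-state
systems. The question since then has been which features of actual
protocols make an algorithm possible.

Qadeer \cite{Qad01} gave an algorithm based on three features, together
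with symmetry. Protocols are \emph{causal}, in that they do not invent
values. They are \emph{data independent}, in that they do not inspect
values. Finally, many have a \emph{simple witness}, which means that the
interleaving can keep the writes to each location in their temporal
order. The first two features can be read off a protocol description. The
third is a guess about the reason why the protocol is correct. The guess
is wrong for lazy caching \cite{ABM93}, and for other protocols its
adequacy was argued informally. Other methods admit more general
witnesses \cite{HQR99,CH03,BCH03}, but they too check a property that is
stronger than sequential consistency.

In this paper we dispense with the witness. We use a parameter that formal
models usually leave out, namely the number of words in a cache block. A
processor reads or writes one word, while the protocol grants permissions
and sends messages for the whole block. The offset of the word in its
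block affects only the data path. We call finite-state protocols of this
form \emph{block protocols}. The definition is syntactic. It allows
arbitrary finite control, and a data path that copies blocks and overlays
partial blocks in any order. We call a block protocol \emph{deadlock-free}
if every operation can still be performed at some later time from every
reachable state.

Our main result is that sequential consistency for all block sizes is
decidable for deadlock-free block protocols, and is PSPACE-complete
(Theorem~\ref{thm:main}). The number $n$ of processors and the number of
blocks are fixed by the protocol, and the data values are arbitrary. It is
enough to examine blocks of $n+2$ words that hold the values $0$ and $1$.
The bound $n+2$ cannot be lowered below $n$ (Theorem~\ref{thm:lower}).
Every error that the algorithm reports is a trace that violates sequential
consistency.

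The proof rests on two things that a test program can do. First, it can
\emph{audit} a trace. It synchronizes the processors through an unused
location and then reads the memory. In any legal interleaving, the values
it reads come from the last write to each location. Second, it can
\emph{erase} a write, by repeating the experiment with that write directed
to a spare word of the same block. The control of the protocol cannot
notice the change. We show that either the audit exposes a short cycle of
ordering constraints, or one of the last writes can be placed at the end
of the interleaving. In the second case we erase that write and audit
again. In this way the protocol itself supplies the order of its writes,
from last to first.

This argument does not need finite state. It applies to every causal and
data independent system with infinitely many locations that accepts every
request and is closed under erasure. Such a system is sequentially
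consistent iff it passes an explicit family of litmus tests with at most
$6n+1$ events and $n+1$ locations (Theorem~\ref{thm:tests}).

The method also addresses two matters left open in \cite{Qad01}. We prove
that the simple witness is correct for every deadlock-free block protocol
that performs its writes in place and is sequentially consistent for all
block sizes (Theorem~\ref{thm:simple}). We also extend the decision
procedure to relaxed memory models that are given by an ordering table on
reads, writes and fences (Corollary~\ref{cor:weakblock}).

Section~\ref{sec:systems} defines memory systems and block protocols, and
Section~\ref{sec:assumptions} states the properties of them that we use.
Section~\ref{sec:sc} recalls sequential consistency.
Sections~\ref{sec:audit} and~\ref{sec:tests} reduce it to tests.
Section~\ref{sec:mc} gives the algorithm, and Section~\ref{sec:weak}
treats other memory models. Sections~\ref{sec:related}
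and~\ref{sec:conclusions} contain related work and conclusions.

\section{Shared-memory systems}
\label{sec:systems}

We write $[n]$ for $\{1,\ldots,n\}$. Fix a set $[n]$ of processors and a
finite or infinite set $X$ of locations. Data values are non-negative
integers, and $0$ is the initial value of every location. An \emph{access}
is a read event $\ev{R,i,x,d}$ or a write event $\ev{W,i,x,d}$ with
processor $i$, location $x$ and value $d$. A \emph{memory system} is a set
$S$ of finite sequences of accesses, called \emph{traces}. We distinguish
events that occupy different positions in a sequence. An event
\emph{follows} another in \emph{program order} if it belongs to the same
processor and occurs later. A sequence is \emph{Boolean} if all its values
are $0$ or $1$.

A \emph{block protocol} $P$ with $n$ processors and $m$ blocks has a
finite set of control states, some of them initial, a finite set of
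registers, and a finite set of transitions between control states. Each
transition has a label and an update.
\begin{enumerate}
\item The label is \emph{internal}, or $(R,i,j)$, or $(W,i,j)$, where
$i\in[n]$ and $j\in[m]$. A transition with label $(R,i,j)$ also names the
register that it reads.
\item The update assigns to each register an \emph{expression}, which is a
possibly empty sequence of registers. In a transition with label
$(W,i,j)$, expressions may also contain the symbol $\inp$.
\end{enumerate}

For a block size $b\geq1$, the \emph{offsets} are $0,\ldots,b-1$, and the
locations are the pairs $(j,o)$ of a block and an offset. A register holds
a partial function from offsets to values and is initially undefined
everywhere. An expression denotes the overlay of its members: at each
offset it takes the value of the rightmost member that is defined there,
if any. A run follows a path of transitions from an initial state, and
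each transition updates all registers simultaneously. On a transition
$(W,i,j)$, the processor chooses an offset $o$ and a value $d$. The symbol
$\inp$ then denotes $\{o\mapsto d\}$, and the event is $\ev{W,i,(j,o),d}$.
On a transition $(R,i,j)$, the processor chooses an offset $o$. The event
is $\ev{R,i,(j,o),d}$, where $d$ is the value of the named register at $o$
before the update, or $0$ if this is undefined. The sequences of events so
produced form the memory system $P[b]$. Note that $P[b]\subseteq P[b+1]$.

The protocol is \emph{deadlock-free} if, for every reachable control state
and every read or write label, some path from that state contains a
transition with that label. The path may contain other accesses.

\begin{example}
Consider the invalidation protocol of \cite[Figure~1]{Qad01} with bounded
queues. It becomes a block protocol when the data field of each cache
entry and of each queue slot is taken as a register. A write performs
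$c:=c\;\inp$ on the cache entry $c$, and all other updates are copies. In
lazy caching \cite{ABM93}, a write performs $q:=\inp$ on a queue slot $q$.
Later, the memory or a cache holding the block in a register $c$ applies
the queued word by $c:=c\;q$. The same expression describes forwarding
from a store buffer, or merging the dirty words of one cached copy into
another.
\end{example}

A path can be executed before the offsets and values are chosen. Let each
register hold a sequence of write events, initially empty. Let $\inp$
denote the current write, and evaluate expressions by concatenation. For a
read $r$ on the path, let $\lgof(r)$ be the sequence in the register that
it reads.

\begin{lemma}
\label{lem:log}
For every path and every choice of offsets and written values, a read $r$
returns the value of the last write in $\lgof(r)$ that has the same offset
as $r$. If there is no such write, it returns $0$.
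\end{lemma}
\begin{proof}
Map a sequence of writes to the partial function that gives, at each
offset, the value of its last write with that offset. This map sends the
empty sequence to the empty function, the current write to $\inp$, and
concatenation to overlay. By induction along the path, it sends the
sequence in each register to the actual content of that register.
\end{proof}

We call $P$ \emph{isolating} if, on every path, the log of every read of a
block contains only writes to that block. Our algorithm will check this
property.

\section{Receptiveness and erasure}
\label{sec:assumptions}

We state four assumptions on a memory system $S$ and then show how block
protocols provide them. The first two come from \cite{Qad01}.

\begin{assumption}[Causality]
\label{as:causal}
In every trace, each read returns $0$ or the value of some write to the
same location.
\end{assumption}

A sequence is \emph{unambiguous} if the writes to each location have
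distinct nonzero values. In such a sequence, a \emph{read of} a write $w$
is a read with the same location and value as $w$. A \emph{renaming}
replaces each value $d$ at each location $x$ by $\lambda(x,d)$, where
$\lambda$ is a function with $\lambda(x,0)=0$.

\begin{assumption}[Data independence]
\label{as:data}
The traces of $S$ are exactly the renamings of its unambiguous traces.
\end{assumption}

The next assumption says that the memory accepts every request.

\begin{assumption}[Receptiveness]
\label{as:recept}
For every trace $\tau$, processor $i$ and location $x$, the sequence
$\tau\ev{W,i,x,d}$ is a trace for every $d$, and $\tau\ev{R,i,x,d}$ is a
trace for some $d$.
\end{assumption}

The last assumption says that an access on which no read depends can be
left out.

\begin{assumption}[Erasure]
\label{as:erase}
Deleting from an unambiguous trace a read, or a write that has no reads,
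yields a trace.
\end{assumption}

Some protocols satisfy these assumptions as they stand. In
\cite[Figure~1]{Qad01}, for instance, reads and writes do not change the
control state, so they can be erased. A general block protocol need not
satisfy them, since it may count its writes and misbehave after the
thousandth. We obtain the assumptions by reserving one word of each block.
The \emph{visible part} of a trace of $P[b]$ is the result of deleting all
accesses with offset $0$. Let $P^*$ be the set of visible parts of traces
of $P[b]$ for all $b$. It is a memory system with the infinite set of
locations $[m]\times\{1,2,\ldots\}$.

\begin{lemma}
\label{lem:star}
If the block protocol $P$ is isolating and deadlock-free, then $P^*$
satisfies Assumptions~\ref{as:causal}--\ref{as:erase}.
\end{lemma}
\begin{proof}
Fix a path and a choice of offsets. By Lemma~\ref{lem:log} and isolation,
each read either returns $0$ or copies the value of a write to its own
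location. Which of these happens, and which write is copied, do not depend
on the values written. This gives causality. It also gives data
independence, because the written values can be chosen freely.

For receptiveness, use deadlock freedom to extend the path to one that
ends in a transition with the required label. Give this transition the
required offset and, for a write, the required value. Give all other new
accesses offset $0$.

For erasure, keep the path and change the offset of the access to $0$. If
the access is a read, no other event changes. Suppose it is a write that
has no reads. Then, for every visible read $r$, it is not the last write in
$\lgof(r)$ with the offset of $r$. By Lemma~\ref{lem:log}, no visible read
changes its value.
\end{proof}

\section{Sequential consistency}
\label{sec:sc}

A sequence of accesses is \emph{serial} if each read returns the value of
the last earlier write to its location, or $0$ if there is none. A
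\emph{serialization} of $\tau$ is a serial permutation of $\tau$ that
respects program order. We call $\tau$ \emph{sequentially consistent} if
it has a serialization, and a memory system sequentially consistent if all
its traces are.

Three operations turn serializations into serializations, and so preserve
sequential consistency. They are renaming, deleting all accesses to some
location, and erasing an access as in Assumption~\ref{as:erase}. One might
hope to shrink any violation to a small one by these operations. That is
not possible.

\begin{example}
Take locations $x_1,\ldots,x_N$ with $N\geq2$. Processor $1$ performs
\[
\ev{W,1,x_{t+1},1}\,\ev{R,1,x_t,d_t}\qquad\text{for }t=1,\ldots,N-1,
\]
where $d_1=0$ and $d_t=1$ for $t>1$. Then processor $2$ performs
\[
\ev{W,2,x_1,2}\cdots\ev{W,2,x_{N-1},2}\,\ev{R,2,x_N,0}.
\]
In a serialization, processor $1$ reads $x_1$ before processor $2$ writes
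it. If this holds for $x_t$, then processor $1$ writes $x_{t+1}$ before
processor $2$ accesses $x_{t+1}$. For $t+1<N$ it therefore holds for
$x_{t+1}$, because $d_{t+1}=1$. For $t+1=N$ we contradict the read of $0$
from $x_N$. So there is no serialization.

Now delete the accesses to any one location $x_t$. The rest has a
serialization: take the accesses of processor $1$ to $x_1,\ldots,x_{t-1}$,
then all accesses of processor $2$, and then the remaining ones. Thus the
violation needs all $N$ locations.
\end{example}

We will therefore extend a trace before we shrink it.

\section{Audits}
\label{sec:audit}

In this section and the next, $S$ satisfies
Assumptions~\ref{as:causal}--\ref{as:erase}. The \emph{barrier} on a
location $g$ is the sequence
\[
\beta_g=\ev{R,1,g,0}\,\ev{R,2,g,0}\cdots\ev{R,n,g,0}\,\ev{W,1,g,1}.
\]
An \emph{audited trace} is an unambiguous trace of $S$ of the form
$\alpha\beta_g\rho$ with the following properties. The \emph{body}
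$\alpha$ does not access $g$. The \emph{audit} $\rho$ consists of reads by
processor $1$, one for each location written in $\alpha$, in any order.

\begin{lemma}
\label{lem:extend}
Every unambiguous trace that leaves some location unaccessed is the body
of an audited trace.
\end{lemma}
\begin{proof}
Let $g$ be such a location. Append the accesses of the barrier and of the
audit one at a time, using receptiveness. When the reads of $g$ are
appended there is no write to $g$, so they return $0$ by causality.
\end{proof}

\subsection{Location graph}

Fix an audited trace. Call a location \emph{written} if $\alpha$ writes
it. The \emph{final value} $\phi(x)$ of a written location $x$ is the
value that $\rho$ reads from $x$. For other locations let $\phi(x)=0$. A
\emph{final read} is a read in $\alpha$ that returns the final value of
its location. By causality, every access of $\alpha$ to a location that is
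not written is a final read.

The audited trace \emph{loses a write} if $\phi(x)=0$ for some written
$x$. If it does not, each written $x$ has a unique write $w_x$ with value
$\phi(x)$, and we define the \emph{location graph}. Its vertices are the
written locations. It has an edge $x\to y$, possibly with $x=y$, if
$\alpha$ has accesses $u$ and $v$ such that
\begin{enumerate}
\item $u$ is an access to $x$ with value $\phi(x)$,
\item $v$ is an access to $y$ that is not a final read, and
\item $v$ follows $u$ in program order.
\end{enumerate}
Informally, the edge says that $w_x$ has to precede $w_y$. An audited
trace is \emph{good} if it loses no write and its location graph is
acyclic.

\subsection{From audits to serializations}

The location graph says nothing about the relative order of overwritten
writes. A single good trace may therefore violate sequential consistency.
The following theorem shows that this cannot happen when all audited
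traces are good.

\begin{theorem}
\label{thm:peel}
Suppose every audited trace of $S$ is good. Then the body of every audited
trace has a serialization in which $w_x$ is the last write to $x$, for
every written $x$.

Suppose also that, in every audited trace, each $w_x$ is the last write to
$x$ in trace order. Then the serialization can be chosen to keep the
writes to each location in trace order.
\end{theorem}
\begin{proof}
We use induction on the number of writes in the body, over all audited
traces $\alpha\beta_g\rho$. If $\alpha$ has no write, its reads return $0$
and it is serial.

Otherwise the location graph is finite, nonempty and acyclic. Choose a
vertex $x$ with no outgoing edge, and let $w=w_x$. Let $U$ consist of $w$
and the reads of $w$ in $\alpha$. Let $D$ consist of $U$ and all events of
$\alpha$ that follow a member of $U$ in program order. Since $x$ has no
outgoing edge, every event of $\alpha$ that follows a member of $U$ is a
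final read. Hence:
\begin{enumerate}
\item[(a)] every member of $D$ other than $w$ is a final read;
\item[(b)] every event of $\alpha$ that follows a member of $D$ in program
order belongs to $D\setminus\{w\}$.
\end{enumerate}

Erase all reads of $w$, including the one in $\rho$, and then erase $w$.
By Assumption~\ref{as:erase} the result is a trace. If its body still
writes $x$, append a new read of $x$ by processor $1$, using
Assumption~\ref{as:recept}. We obtain an audited trace with body
$\alpha\setminus U$. Its final values agree with $\phi$ at all locations
other than $x$, because the audit reads of those locations were kept. The
new body has one write fewer. Let $\sigma$ be the serialization of it that
the induction hypothesis provides.

Delete from $\sigma$ the members of $D$ and call the result $\sigma'$. By
(a), only reads are deleted, so $\sigma'$ is serial. Let $\delta$ list
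$D\setminus\{w\}$ in trace order. The sequence
\[
\sigma'\;w\;\delta
\]
is a permutation of $\alpha$, and by (b) it respects program order. After
$\sigma'w$, every location $y$ holds $\phi(y)$. By (a), the reads in
$\delta$ return exactly these values. So the sequence is serial, and its
last write to each written $y$ is $w_y$.

Under the additional hypothesis, $\sigma$ keeps the writes to each
location in trace order by induction, and $w$ is the last write to $x$ in
trace order. So $\sigma'w\delta$ keeps them in trace order too.
\end{proof}

\section{Test reduction}
\label{sec:tests}

We now show that an audited trace that is not good can be shrunk to a
fixed shape. A \emph{$0$-test} is a sequence
$\ev{W,i,x,1}\,\beta_g\,\ev{R,1,x,0}$ with $x\neq g$. For $1\leq k\leq n$,
a \emph{$k$-test} is a Boolean sequence $\alpha\beta_g\rho$ for which
there are distinct locations $x_1,\ldots,x_k$ other than $g$, and distinct
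processors $i_1,\ldots,i_k$, such that the following hold. Subscripts are
taken modulo $k$.
\begin{enumerate}
\item[T1] $\alpha$ has at most $4k$ events, accesses only
$x_1,\ldots,x_k$, and has exactly one write of the value $1$ to each
$x_t$.
\item[T2] For each $t$, processor $i_t$ has in $\alpha$ an access $u_t$ to
$x_t$ with value $1$, and a later access $v_t$ to $x_{t+1}$ that is a
write or a read of $0$.
\item[T3] $\rho$ consists of the reads $\ev{R,1,x_t,1}$ for $t\in[k]$, in
some order.
\end{enumerate}
A \emph{test} is a $k$-test for some $0\leq k\leq n$. It describes a small
program together with a forbidden outcome. A test has at most $6n+1$
events and at most $n+1$ locations.

\begin{lemma}
\label{lem:sound}
No test is sequentially consistent.
\end{lemma}
\begin{proof}
Suppose a test has a serialization, and write $<$ for its order. The reads
of $g$ return $0$, so they precede the only write to $g$. By program
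order, every event before the barrier therefore precedes every event after
the barrier. For a $0$-test, the last read would then return $1$.

For a $k$-test with $k\geq1$, let $w_t$ be the write of $1$ to $x_t$. By
T1 and T3, it is the last write to $x_t$ in the serialization. We have
$w_t\leq u_t$, because $u_t$ has value $1$. Every access to $x_{t+1}$
after $w_{t+1}$ is a read of $1$, so $v_t\leq w_{t+1}$. Thus
$w_t\leq u_t<v_t\leq w_{t+1}$ for all $t$ modulo $k$, which is impossible.
\end{proof}

The next proof shortens a cycle in the manner of \cite{SS88} and
\cite[Theorem~6.1]{Qad01}.

\begin{lemma}
\label{lem:shrink}
If some audited trace of $S$ is not good, then $S$ contains a test.
\end{lemma}
\begin{proof}
Suppose $\phi(x)=0$ for a written $x$. Erase all reads outside the barrier
except the audit read of $x$. Then erase all writes of the body except one
write to $x$, and rename its value to $1$. The result is a $0$-test.

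Otherwise the location graph has a cycle. Let
$x_1\to\cdots\to x_k\to x_1$ be a shortest one, so that its locations are
distinct. Let $u_t$ and $v_t$ be accesses that give the edge
$x_t\to x_{t+1}$, and let $i_t$ be their processor. Suppose $i_s=i_t$ with
$s\neq t$, and say $u_s$ is not later than $u_t$. Then $v_t$ follows $u_s$
in program order, so $x_s\to x_{t+1}$ is an edge. This edge closes a
shorter cycle that omits $x_t$. Hence the processors are distinct, and
$k\leq n$.

Erase all reads except those among the $u_t$ and $v_t$, those of the
barrier, and the audit reads of $x_1,\ldots,x_k$. Next erase each write of
the body that has no remaining read and is not among the $u_t$ and $v_t$.
The write $w_{x_t}$ is either $u_t$ or the write that $u_t$ reads. So the
body now consists of the $u_t$, the $v_t$, and the writes that they read,
which makes at most $4k$ events. At each $x_t$, rename $\phi(x_t)$ to $1$
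and all other values to $0$. Since $v_t$ was not a final read, it is now a
write or a read of $0$. The result is a $k$-test, and it is a trace by
Assumptions~\ref{as:data} and~\ref{as:erase}.
\end{proof}

\begin{theorem}
\label{thm:tests}
Let $S$ satisfy Assumptions~\ref{as:causal}--\ref{as:erase}. If $S$
contains no test, then every trace of $S$ that leaves some location
unaccessed is sequentially consistent. In particular, if there are
infinitely many locations, then $S$ is sequentially consistent iff it
contains no test.
\end{theorem}
\begin{proof}
If $S$ contains no test, every audited trace is good by
Lemma~\ref{lem:shrink}. A trace $\tau$ that leaves some location
unaccessed is a renaming of an unambiguous trace $\alpha$ with the same
property. By Lemma~\ref{lem:extend} and Theorem~\ref{thm:peel}, $\alpha$
is sequentially consistent, and hence so is $\tau$. The last claim now
follows from Lemma~\ref{lem:sound}.
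\end{proof}

If $S$ is also invariant under permutations of the locations, it suffices
to consider the finitely many tests on $n+1$ fixed locations.

\begin{example}
Audit the trace of Section~\ref{sec:sc}. Unless a write is lost, we have
$\phi(x_1)=2$ and $\phi(x_N)=1$. So there is a $t$ with $\phi(x_t)=2$ and
$\phi(x_{t+1})=1$. Processor $2$ gives the edge $x_t\to x_{t+1}$, and
processor $1$ gives the edge $x_{t+1}\to x_t$. Whatever the audit returns,
we obtain a $0$-test or a $2$-test.

The same trace shows that receptiveness is needed. Its closure under
erasure and renaming satisfies the other three assumptions. For $n=2$ and
$N>3$ this closure contains no test, since all its traces on fewer than
$N$ locations are sequentially consistent.
\end{example}

\section{Model checking block protocols}
\label{sec:mc}

As an input to an algorithm, a block protocol is described symbolically.
Control states are valuations of Boolean variables, and a formula defines
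the initial states. The transitions are given by a list of rules. A rule
has a label, an update, the register to be read if there is one, and a
formula relating the old and new control states. The numbers $n$ and $m$
are written in unary.

A \emph{leak} is a sequence $\ev{W,i,(j,1),1}\,\ev{R,i',(j',1),1}$ with
$j\neq j'$. No leak is sequentially consistent.

\begin{theorem}
\label{thm:main}
For a deadlock-free block protocol $P$ with $n$ processors, the following
are equivalent.
\begin{enumerate}
\item $P[b]$ is sequentially consistent for every $b$.
\item Every Boolean trace of $P[n+2]$ is sequentially consistent.
\item No Boolean trace of $P[n+2]$ has a visible part that is a test or a
leak.
\end{enumerate}
It is PSPACE-complete to decide whether a given block protocol is
deadlock-free and satisfies (1). The problem remains PSPACE-hard for
protocols known to be deadlock-free.
\end{theorem}
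\begin{proof}
Clearly (1) implies (2). A visible part is obtained by deleting all
accesses to some locations, so (2) implies (3) by Lemma~\ref{lem:sound}.

Assume (3). Suppose that, on some path, the log of a read contains a write
to another block. Give these two accesses offset $1$ and the write the
value $1$. Give all other accesses offset $0$ and all other writes the
value $0$. By Lemma~\ref{lem:log}, the trace is Boolean and its visible
part is a leak. So $P$ is isolating, and Lemma~\ref{lem:star} applies.

Suppose some trace of $P[b]$ is not sequentially consistent. By
Lemma~\ref{lem:log}, applying an injective map to the offsets of a run does
not change the values read. Adding $1$ to all offsets therefore gives a
trace of $P^*$ that is not sequentially consistent. By
Theorem~\ref{thm:tests}, some run has a test as its visible part. The test
uses at most $n+1$ offsets. Map them injectively into $[n+1]$, and give all
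writes at offset $0$ the value $0$. We obtain a Boolean trace of $P[n+2]$
whose visible part is a test. This contradicts (3), so (1) holds.

To refute (3), guess a test or a leak, and then guess step by step a run of
$P[n+2]$ with Boolean writes that has this visible part. We store the
control state, a position in the guessed sequence, and one of three symbols
for each register and offset. This takes polynomial space. Deadlock
freedom can be checked by enumerating control states and labels and solving
two reachability problems for each pair. By Savitch's theorem, the whole
problem is in PSPACE.

For hardness we reduce from reachability in a symbolically described
transition system, which is PSPACE-complete. Take one processor, one block
and one register $c$. In every control state, allow a write with
$c:=c\;\inp$ and a read of $c$. Let internal transitions simulate the given
system, and in its target states add an internal transition that empties
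$c$. This protocol is deadlock-free. If no target is reachable, all its
traces are serial. Otherwise the processor can write $1$ to a location and
then read $0$ from it.
\end{proof}

It follows that sequential consistency of $P[b]$ is also decidable for any
single $b\geq n+2$, when $P$ is deadlock-free.

The tests need not be run one by one. The proof of Lemma~\ref{lem:sound}
does not use the bound $4k$. Without this bound, the $k$-tests with given
locations and processors are accepted by an automaton with $O(6^k+n)$
states. While it reads the body, it needs two states for each location to
check T1 and three states for each processor to check T2. The three-state
components are Boolean versions of the \emph{Check} automata of
\cite{Qad01}. The \emph{Constrain} automata of that paper fix the temporal
order of the written values. Here the values may be written in any order,
and the audit takes over that role.

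\subsection{Block size}

The block size in Theorem~\ref{thm:main} is optimal to within two words.

\begin{theorem}
\label{thm:lower}
For every $n\geq2$, there is a deadlock-free block protocol $P$ with $n$
processors and one block such that $P[b]$ is sequentially consistent iff
$b<n$.
\end{theorem}
\begin{proof}
Subscripts are taken modulo $n$. Every access is always enabled. Each
write performs $c:=c\;\inp$, and each read returns from $c$, with one
exception. Suppose the run begins with writes $w_1,\ldots,w_n$ by
processors $1,\ldots,n$. The protocol overlays all of them except
$w_{i+1}$, in this order, in a register $c_i$. For as long as the run
continues with reads $r_1,\ldots,r_n$ by processors $1,\ldots,n$, the read
$r_i$ returns from $c_i$.

If $b\geq n$, let the $w_i$ write $1$ at distinct offsets, and give $r_i$
the offset of $w_{i+1}$. Each $r_i$ returns $0$. A serialization would have
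$w_i<r_i<w_{i+1}$ for all $i$, which is impossible.

Let $b<n$. A trace with no exceptional read is serial, so consider a trace
with at least one. Call $w_i$ \emph{surviving} if no later write among
$w_1,\ldots,w_n$ has the same offset. Since $b<n$, some $w_s$ is not
surviving. Call $r_i$ \emph{stale} if $w_{i+1}$ is surviving and has the
offset of $r_i$. Arrange the trace as follows.
\begin{enumerate}
\item List the $w_i$ that are not surviving, in trace order.
\item List the surviving writes in the cyclic order $s+1,\ldots,s-1$. If
$r_{j-1}$ occurs and is stale, put it just before $w_j$.
\item List all remaining events in trace order.
\end{enumerate}
A stale read $r_{j-1}$ comes after $w_{j-1}$. Indeed, either $w_{j-1}$ is
listed in the first step, or $j-1\neq s$ and it is listed before $w_j$ in
the second. So program order is respected. At its offset, a stale read
$r_{j-1}$ is preceded by all the $w_i$ except $w_j$, in trace order, which
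agrees with $c_{j-1}$. Every other read returns the value that $c$ holds
at its offset, which agrees with the third step. So the arrangement is a
serialization.
\end{proof}

\subsection{Simple witness}

A block protocol \emph{writes in place} if each of its expressions consists
of at most one register, optionally followed by $\inp$. The invalidation
protocol in Section~\ref{sec:systems} is an example. For these protocols
we can justify the simple witness of \cite[Section~5.2]{Qad01}.

\begin{theorem}
\label{thm:simple}
Let $P$ be a deadlock-free block protocol that writes in place. If $P[b]$
is sequentially consistent for every $b$, then every trace of every $P[b]$
has a serialization that keeps the writes to each location in trace order.
\end{theorem}
\begin{proof}
As in the proof of Theorem~\ref{thm:main}, $P$ is isolating. So $P^*$
satisfies the four assumptions. It is sequentially consistent, so it
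contains no test, and all its audited traces are good.

Take a run whose visible part is an audited trace, and a written location
$x$. Let $w$ be the last write to $x$ in trace order, and let $r$ be the
audit read of $x$. Suppose $w$ is not in $\lgof(r)$. Move all accesses
other than $w$, $r$ and the barrier to offset $0$, and give $w$ the value
$1$. By Lemma~\ref{lem:log} and isolation, the visible part is then a
$0$-test, which is impossible. So $w$ is in $\lgof(r)$.

Since $P$ writes in place, every log lists its writes in trace order.
Hence $r$ returns the value of $w$, that is, $w=w_x$. The second part of
Theorem~\ref{thm:peel} and Lemma~\ref{lem:extend} now give the claim for
unambiguous traces of $P^*$. Renaming values and shifting offsets gives it
for all traces of $P[b]$.
\end{proof}

Thus, if the simple witness fails on the one-word model $P[1]$ of a
deadlock-free protocol that writes in place, then $P[n+2]$ violates
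sequential consistency.

\section{Other memory models}
\label{sec:weak}

We now consider relaxed models that have a global memory order, in the
style of \cite{WG94}. Let $K$ be a finite set of \emph{kinds}, divided into
read kinds, write kinds and fence kinds. It includes a plain read $R$, a
plain write $W$ and a full fence $F$. Each access now has a read or write
kind. A sequence may also contain \emph{markers} $\ev{\kappa,i}$, which
have a kind and a processor but no location or value. A fence is a marker
of a fence kind. To \emph{mask} an access is to replace it by the marker
with the same kind and processor. Markers do not count as reads or writes.

A \emph{table model} is given by a set $T\subseteq K\times K$ that contains
all pairs in which $F$ occurs. We write $e\prec f$ if $f$ follows $e$ in
program order and one of two conditions holds. Either the pair of their
kinds is in $T$, which we call a \emph{table step}, or they access the same
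location and $f$ is a write. A sequence \emph{satisfies} the model if it has
a \emph{memory order}, which is a total order on its events with the
following properties.
\begin{enumerate}
\item[M1] It contains $\prec$.
\item[M2] The \emph{candidates} of a read are the writes to its location
that precede it in memory order or in program order. Its \emph{source} is
the last candidate in memory order. Each read returns the value of its
source, or $0$ if it has no candidate.
\item[M3] If a read has source $w$, then every read of the same location
that follows it in program order has as its source $w$ or a write later in
memory order.
\end{enumerate}

For $K=\{R,W,F\}$, the full table gives sequential consistency, and
removing $(W,R)$ gives total store ordering. Partial store ordering has a
further fence kind $B$, the store barrier. Its table consists of the pairs
in which $F$ occurs, the pairs that begin with $R$, and $(W,B)$, $(B,W)$
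and $(B,B)$. Acquire reads and release writes can be added as further
kinds. Table models do not express read-modify-write operations or
dependencies between instructions.

We adapt two assumptions. Receptiveness now covers accesses of all kinds,
as well as fences. Erasure is replaced by the following, since an access
can help to order other events even when its value plays no part.

\begin{assumption}[Masking]
\label{as:mask}
In an unambiguous trace, masking a read, masking a write that has no reads,
or deleting a marker yields a trace.
\end{assumption}

\begin{theorem}
\label{thm:weak}
Fix a table model, and let $N=7n|K|^2$. Let $S$ have infinitely many
locations and satisfy Assumptions~\ref{as:causal}, \ref{as:data},
\ref{as:recept} and~\ref{as:mask}. If some trace of $S$ violates the model,
then so does a Boolean trace of $S$ with at most $N$ events.
\end{theorem}
\begin{proof}
We use the barrier
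\[
\ev{F,1}\ev{R,1,g,0}\cdots\ev{F,n}\ev{R,n,g,0}\;\ev{W,1,g,1}\ev{F,1}.
\]
Audited traces, final values, final reads, lost writes and $w_x$ are
defined as before, and Lemma~\ref{lem:extend} still holds. Let $U_x$
consist of $w_x$ and those reads of $w_x$ in the body that do not follow
$w_x$ in program order. The location graph now has two types of edges,
both defined by events of the body.
\begin{enumerate}
\item[E1] There is an edge $x\to y$ if a nonempty $\prec$-chain leads from
a member of $U_x$ to an access to $y$ that is not a final read.
\item[E2] There is a loop $x\to x$ if an access to $x$ with value $\phi(x)$
is followed in program order by a read of $x$ with another value.
\end{enumerate}
As before, an audited trace is good if it loses no write and this graph is
acyclic.

\smallskip\noindent
\emph{Step 1: if all audited traces are good, then $S$ satisfies the
model.} We show by induction on the number of writes that each body
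$\alpha$ has a memory order in which every $w_y$ is the last write to $y$.
This suffices, by Lemma~\ref{lem:extend} and data independence. If $\alpha$
has no write, the trace order will do.

Otherwise choose $x$ with no outgoing edge, and let $w=w_x$. Let $D$ be the
set of events of $\alpha$ reachable from $U_x$ by zero or more
$\prec$-steps. By E1, every $\prec$-successor of a member of $D$ is a
marker or a final read. So all members of $D\setminus\{w\}$ are markers or
final reads, and $w$ has no $\prec$-predecessor in $D$.

Mask $w$ and its reads, and delete the marker left in the audit. If $x$ is
still written, append a new audit read of $x$. The induction hypothesis
gives a memory order $\sigma$ of the new body, whose events we identify with
those of $\alpha$. Order $\alpha$ by listing the events outside $D$ as in
$\sigma$, then $w$, and then the rest of $D$ in trace order. The writes
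other than $w$ keep their relative order, so every $w_y$ is the last write
to $y$.

For M1, let $e\prec f$. If $e$ or $f$ lies in $D$, the pair is respected by
the properties of $D$. Suppose both lie outside $D$. Then $\sigma$ respects
the pair unless masking removed it from $\prec$. In that case $f$ is a write
to $x$, and $e$ is a read of $w$ outside $U_x$. So $f$ follows $w$ in
program order. This gives $w\prec f$ and $f\in D$, a contradiction.

For M2, the reads in $D$ are final and come after all writes. A read of $w$
outside $D$ follows $w$ in program order, so $w$ is its source. Any other
read has the same candidates as in $\sigma$, in the same order. The only
possible new candidate is $w$, through program order, and E2 excludes this.

For M3, take two reads of one location in program order. If neither is a
read of $w$, their sources are the same as in $\sigma$, because $\alpha$ is
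unambiguous. If the second is a read of $w$, its source is the last write.
If the first is a read of $w$, then so is the second, by E2.

\smallskip\noindent
\emph{Step 2: shrinking an audited trace that is not good.} By
Assumption~\ref{as:mask}, we can still delete reads and then unread writes.
If a write is lost, we obtain as before a write of $1$, the barrier, and a
read of $0$.

Otherwise take a shortest cycle $x_1\to\cdots\to x_k\to x_1$. If
$k\geq2$, each of its edges comes from a chain that changes location and so
contains a table step. Choose such a step $e_t\prec f_t$ for the edge that
leaves $x_t$. Suppose $e_s$ and $e_t$ have the same processor and kind,
where $s\neq t$ and $e_s$ is not later than $e_t$. Then $e_s\prec f_t$. So
$x_s\to x_{t+1}$ is an edge, and it closes a shorter cycle. Hence
$k\leq n|K|$.

For each edge of type E1, now take a shortest chain. No two of its table
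steps start at events of the same kind, by the same shortcut. No two
consecutive steps are both outside the table, since they could be merged.
So the chain has at most $2|K|+2$ events. An edge of type E2 needs two
events. Keep these events, the writes that they read, the barrier, and the
audit reads of $x_1,\ldots,x_k$, and delete everything else. Each $w_{x_t}$
is among the events kept. Since $|K|\geq3$, the number of events is at most
\[
2n|K|(2|K|+2)+(2n+2)+n|K|\leq N.
\]
Rename $\phi(x_t)$ to $1$ at each $x_t$, and rename all other values outside
the barrier to $0$.

\smallskip\noindent
\emph{Step 3: the resulting trace violates the model.} Suppose it has a
memory order $<$. By M2, the reads of $g$ precede the write to $g$. By M1
and the full fences, the whole body precedes the audit. In the case of a
lost write, this contradicts M2.

In the case of a cycle, $w_{x_t}$ is the only write of $1$ to $x_t$, so the
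audit forces it to be the last write to $x_t$. An edge of type E2 then
contradicts M2 if its first access is $w_{x_t}$, and M3 if its first access
is a read. Consider an edge $x\to y$ of type E1, with a chain from $u$ to
$v$. Either $u=w_x$, or $u$ has source $w_x$ and does not follow it in
program order. In both cases $w_x\leq u$. The access $v$ is a write or a
read of $0$, so $v\leq w_y$. By M1 we have $u<v$, and so $w_x<w_y$. This
cannot hold around a cycle.
\end{proof}

In a block protocol for a table model, the read and write labels carry
kinds, and there is a label for each fence kind and processor. Deadlock
freedom refers to all these labels.

\begin{corollary}
\label{cor:weakblock}
Fix a table model, and let $N=7n|K|^2$. A deadlock-free block protocol $P$
satisfies the model for all block sizes iff all Boolean traces of $P[N+1]$
satisfy it. Deciding this is PSPACE-complete.
\end{corollary}
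\begin{proof}
A visible part of a trace is now obtained by masking all accesses at offset
$0$ and then deleting any set of markers. A memory order of a trace
restricts to a memory order of each visible part. For isolating $P$, the
proof of Lemma~\ref{lem:star} shows that the set $P^*$ of visible parts
satisfies the assumptions of Theorem~\ref{thm:weak}. The proof of
Theorem~\ref{thm:main} then applies with the following condition in place
of (3): no Boolean trace of $P[N+1]$ has a visible part with at most $N$
events that violates the model. A leak is one such violation. Whether a
guessed sequence violates the model is checked in polynomial space by trying
all total orders. For hardness, enable accesses and fences of all kinds in
the earlier construction. Serial traces satisfy every table model, and the
erroneous trace of that construction violates M2.
\end{proof}

For store ordering, the completeness of short tests holds under plain
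erasure.

\begin{corollary}
\label{cor:tso}
Let the model be total or partial store ordering. Let $S$ be a system of
reads, writes and fences with infinitely many locations. Suppose $S$
satisfies Assumptions~\ref{as:causal}--\ref{as:erase} and is closed under
deleting fences. If $S$ violates the model, then it does so in a Boolean
trace with at most $7n|K|^2$ events.
\end{corollary}
\begin{proof}
Insert markers of kinds $R$ and $W$ into the traces of $S$ in all possible
ways. The resulting system satisfies the assumptions of
Theorem~\ref{thm:weak}, so it has a short Boolean violation. Deleting the
inserted markers gives a trace of $S$. It remains to show that inserting such
a marker cannot create a violation. By inspection of the two tables, if $c$
is a marker of kind $R$ or $W$ and $e\prec c\prec f$, then $e\prec f$. So $c$
can be added to any memory order just after its last $\prec$-predecessor, or
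at the beginning if it has none.
\end{proof}

\section{Related work}
\label{sec:related}

Earlier work on this problem has either restricted the witness or looked for
small counterexamples. We describe the two lines in turn.

Our starting point is the paper of Qadeer \cite{Qad01}. From it we take
causality, the form of data independence (a notion due to Wolper
\cite{Wol86}), the reduction to cycles with distinct processors and
locations, and the detection of these cycles with a few data values.
Bingham \emph{et al.} \cite{BCHQZ04} extend that approach to unboundedly many
addresses and retain the simple witness. Henzinger \emph{et al.}
\cite{HQR99} use a finite-state observer that reorders the trace. Condon and
Hu \cite{CH03} identify a class of protocols whose ordering information can
be maintained in finite state. Bingham, Condon and Hu \cite{BCH03} decide a
strengthening of sequential consistency when a bound on the retained history
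is given. Theorem~\ref{thm:main} decides sequential consistency itself and
takes no order or bound as input. In exchange, it concerns deadlock-free
block protocols with blocks of at least $n+2$ words.

Nalumasu \emph{et al.} \cite{NGMG98,Nal99} model check protocols against test
automata, using data independence and projection onto addresses. As noted in
\cite{Qad01}, the tests of \cite{NGMG98} are incomplete for sequential
consistency. Sezgin and Gopalakrishnan \cite{SG05} treat a memory as a
transducer from programs to executions, and bound the size of an unambiguous
counterexample of a finite implementation. Our bound depends only on $n$. The
bodies of our tests are the critical cycles of Shasha and Snir \cite{SS88}.
Building litmus tests from such cycles, and using final values to observe the
order of writes, are established practice \cite{AMSS10}. What we add is a
proof that tests of this form are complete for implementations that satisfy
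our assumptions. Mador-Haim \emph{et al.} \cite{MAM11} bound the size of the
tests needed to distinguish two specifications from a given class.

Reductions to forbidden patterns are known for data independent
implementations of linearizable objects \cite{BEEH15} and of causal
consistency \cite{BEGH17}. The former also argues by removing one value at a
time. Abdulla \emph{et al.} \cite{AAAEG25} decide release-acquire consistency
for register machines. These results find the pattern inside the offending
trace. For sequential consistency, Gibbons and Korach \cite{GK97} showed that
checking a single trace is NP-complete even when the write seen by each read
is known. Our induction avoids this difficulty by moving to other traces of
the same system. The logs of Section~\ref{sec:systems} resemble the
append-only lists that Kingsbury and Alvaro \cite{KA20} use to recover version
orders when testing databases, although our reads return only one word.

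\section{Conclusions}
\label{sec:conclusions}

Each assumption has a separate role. Causality and data independence identify
the write that a read has seen. Receptiveness makes the system reveal the last
write to each location, and erasure makes it reveal the earlier ones. In a
block protocol, deadlock freedom and one spare word in each block provide these
last two properties. No symmetry between processors or blocks is needed.

The decision procedure does not cover protocols whose control depends on the
offset. Such a protocol falls under Theorem~\ref{thm:tests} only if it
satisfies the four assumptions directly. We also make no claim about deciding
sequential consistency for a single block size below $n+2$, or for all numbers
of processors at once. It remains to be seen whether audits can handle
read-modify-write operations, or memory models in which a write reaches
different processors at different times.

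\end{document}
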